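# Near-Linear Hardness of Approximation for Forest-Reducible Entailment Graphs

Claude

*Autonomous unpublished manuscript*

*An entailment graph can be learned by choosing the transitive, forest-reducible graph that best agrees with the scores of a local classifier. Berant, Alon, Dagan, and Goldberger (2015) proved that solving this problem, Max-Trans-Forest, exactly is NP-hard. In this article we determine the exponent of its approximability. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm approximates it on $n$ nodes within $n/2^{\sqrt{\log n}(\log\log n)^{C}}$, for some constant $C$, even if the scores are symmetric and all equal to $\pm1$. Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude the ratio $n^{1-\varepsilon}$ for scores in $\{-1,0,1\}$ and the ratio $n^{1/4-\varepsilon}$ for scores in $\{-1,1\}$, in both cases without symmetry. We complement these bounds with an $O(n/\log n)$-approximation for arbitrary rational scores. Finally, we show that the variant with synonymy edges only, known as clique partitioning, has no $n^{1-\varepsilon}$-approximation for symmetric $\pm1$ scores unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This answers a question of Bullinger et al. (2025).*

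## 1. Introduction

Systems that draw conclusions from text depend on rules such as *X acquire Y* ⇒ *X own Y*. A classifier can score each candidate rule separately, but its decisions need not be consistent. Global methods therefore arrange the predicates in an **entailment graph** and select a set of edges of maximum total score, subject to structural constraints.

Berant et al. (2012) proposed requiring that the graph be transitive and that it reduce to a forest when synonyms are merged and implied edges are removed. The resulting optimization problem is **Max-Trans-Forest**. Berant et al. (2015) proved it NP-hard and found that local search works well on linguistic data. Their theorem concerns exact solutions, and its proof uses both large and infinite scores. It leaves open whether a good approximation can be guaranteed, in particular when the classifier only answers yes or no.

In this article we show that, under standard assumptions, it cannot. Let $n$ be the number of predicates and $w_{ij}$ the score of the rule $i\Rightarrow j$. Our main result assumes the randomized Exponential Time Hypothesis (rETH), stated in Section 2.3.

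**Theorem 1**
There is a constant $C$ such that, under rETH, no randomized polynomial-time algorithm approximates Max-Trans-Forest within
$$n\big/2^{\sqrt{\log n}\,(\log\log n)^{C}},$$
even when $w_{ij}=w_{ji}\in\{-1,1\}$ for all $i\neq j$.

The proof has two main steps. The first encodes a formula by a space of matrices, which nearly contains a rank-one matrix if the formula is satisfiable and is far from all such matrices otherwise. The second assigns a random rank-one matrix to each node and scores pairs of nodes by the inner products of their projections on that space. For a satisfiable formula this produces one set of synonyms of weight $n^{2-o(1)}$. For an unsatisfiable formula, every feasible graph has weight at most $n^{1+o(1)}$.

We also obtain polynomial gaps under deterministic polynomial-time reductions, the setting of the original theorem.

**Theorem 2**
For every $\varepsilon>0$, it is NP-hard to approximate Max-Trans-Forest (a) within $n^{1-\varepsilon}$ for weights in $\{-1,0,1\}$, and (b) within $n^{1/4-\varepsilon}$ for weights in $\{-1,1\}$. Here the weights need not be symmetric.

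The ratios in Theorems 1 and 2(a) cannot be raised to a constant multiple of $n/\log n$.

**Theorem 3**
For every fixed $c>0$, a deterministic polynomial-time algorithm approximates Max-Trans-Forest with arbitrary rational weights within $\max\{1,n/(c\log n)\}$. The same holds for clique partitioning, the variant in which the output must be a disjoint union of synonym sets.

For that variant we locate the threshold, under rETH, up to a power of $\log n$.

**Theorem 4**
Clique partitioning with symmetric weights in $\{-1,1\}$ has no randomized polynomial-time approximation (a) within $n^{1-\varepsilon}$, for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and (b) within $n/(\log n)^8$, unless rETH fails.

Section 2 gives definitions and discusses earlier work. Section 3 contains the main reduction and proves Theorem 1. Section 4 proves Theorem 2, Section 5 proves Theorems 3 and 4, and Section 6 concludes. The space of matrices is constructed in the Appendix.

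## 2. Background

We first define the problem, then describe the closest earlier results, and finally state the theorems that we use without proof. Throughout, $\log$ is to base 2.

### 2.1 Forest-Reducible Graphs

An instance consists of a set $V$ of $n\ge2$ nodes and a rational weight $w_{ij}$ for each ordered pair of distinct nodes. A set $E$ of such pairs is **feasible** if, for all distinct $i,j,k$,
$$(i,j),(j,k)\in E\ \Longrightarrow\ (i,k)\in E, \tag{1}$$
$$(i,j),(i,k)\in E\ \Longrightarrow\ (j,k)\in E\ \text{ or }\ (k,j)\in E. \tag{2}$$
These are exactly the transitive forest-reducible graphs (Berant et al. 2015, Section 3.2.1). Max-Trans-Forest asks for a feasible $E$ maximizing $w(E)=\sum_{(i,j)\in E}w_{ij}$. The optimum, $\mathrm{OPT}$, is nonnegative because the empty set is feasible. A **$\rho$-approximation** returns a feasible $E$ with $\rho\,w(E)\ge\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$.

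The **synonym set** on $S\subseteq V$ consists of all ordered pairs of distinct nodes of $S$, and we write $w(S)$ for its weight. **Clique partitioning** asks for a partition of $V$ maximizing the sum of $w(S)$ over its parts.

### 2.2 Earlier Work

Berant et al. (2015) reduce Exact Cover by 3-Sets to Max-Trans-Forest. We know of no earlier approximation guarantee or inapproximability theorem for the problem. Later work on large entailment graphs used soft constraints instead (Hosseini et al. 2018).

Without condition (2), the problem is Max-Trans-Graph, also called preordering, and has a 4-approximation (Irmai, Moeller, and Andres 2025). Our results thus show that the forest condition, introduced to speed up inference, changes the best worst-case ratio from a constant to $n^{1-o(1)}$.

Clique partitioning is NP-hard to approximate within $n^{1-\varepsilon}$ (Bachrach et al. 2013; Zuckerman 2007). Bullinger et al. (2025) prove this for weights in $\{-1,0,1\}$. They leave the case of symmetric $\pm1$ weights open, even for constant ratios. Their reduction joins one extra node positively to all others. Theorem 2(a) is a directed version of that gadget, and is the easy part of this article. With symmetric weights the gadget fails for forests, because the extra node can be made the root and collect all its positive incoming edges.

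Combined with Khot and Ponnuswami (2006), the directed gadget also excludes the ratio $n/2^{(\log n)^{3/4+\varepsilon}}$, unless NP has randomized quasi-polynomial algorithms. Theorem 1 makes a stronger assumption, excludes a larger ratio, and needs neither zeros nor asymmetry. Its proof has to control all large submatrices of $w$, as in biclique problems. For those, Manurangsi (2017) proved $n^{1-\varepsilon}$-hardness assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Our space of matrices is a version of the hardness result for the best separable state problem due to Harrow and Montanaro (2013), who build on Aaronson et al. (2009). Barak et al. (2012) used that result to prove hardness for fourth moments of linear forms. We use it to control tail probabilities, and from these we derive a gap for Max-Trans-Forest. Replacing real weights by random signs is a standard device (see, for example, Tan 2008). So is filling absent pairs with signs of small spectral norm (see, for example, García-Soriano and Schohn 2026).

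### 2.3 Tools

The hypothesis **rETH** states that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $v$ variables in time $O(2^{cv})$. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), it also excludes time $2^{o(m)}$, where $m$ is the number of clauses.

We write $\alpha(H)$ for the independence number of a graph $H$. Besides textbook inequalities, we use four results.

1. **Short PCPs** (Dinur 2007). There are constants $\gamma,c>0$ and a polynomial-time map with the following properties. It takes a 3CNF formula with $m$ clauses, for large $m$, to one with at most $m(\log m)^c$ variables and clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment satisfies at most a $1-\gamma$ fraction of the output clauses.

2. **Independent sets** (Zuckerman 2007). For every $\gamma\in(0,1/2)$, it is NP-hard to distinguish $M$-vertex graphs with $\alpha(H)\ge M^{1-\gamma}$ from those with $\alpha(H)\le M^\gamma$.

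3. **Quadratic forms** (Motzkin and Straus 1965). If $A_H$ is the adjacency matrix of $H$ and $x$ is a nonnegative vector, then
$$x^{T}(A_H+I)x\ \ge\ \Big(\sum_v x_v\Big)^2\Big/\alpha(H). \tag{3}$$

4. **Symmetric tensors** (Banach 1938). For a real symmetric tensor $\Psi$ of order $r$, the maximum of $|\langle\Psi,x_1\otimes\dots\otimes x_r\rangle|$ over real unit vectors is attained with $x_1=\dots=x_r$.

Given symmetric numbers $\mu_{ij}\in[-1,1]$, their **rounding** is obtained by drawing $w_{ij}=w_{ji}\in\{-1,1\}$ with mean $\mu_{ij}$, independently for all unordered pairs. Suppose that $\mu$ has average at most $-\delta<0$ on a set $P$ of unordered pairs. Hoeffding's inequality gives
$$\Pr\Big[\sum_{\{i,j\}\in P}w_{ij}\ge0\Big]\le e^{-\delta^2|P|/2}. \tag{4}$$
Our means are rational. The rounding can therefore be sampled in polynomial time with exponentially small error, which we ignore.

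## 3. Hardness for Symmetric Unit Weights

We begin with a structural property of feasible graphs (Section 3.1). We then pass from formulas to spaces of matrices (Section 3.2) and from these spaces to weights (Section 3.3). Section 3.4 combines the steps.

### 3.1 Rectangle Decomposition

A **rectangle** is a set of pairs $B\times A$, where $A$ and $B$ are disjoint subsets of $V$. Put $L=\lceil\log n\rceil+1$.

**Proposition 1**
Every feasible $E$ can be partitioned into rectangles $B_r\times A_r$ with $\sum_r(|A_r|+|B_r|)\le5nL$.

**Proof** Let $D_j=\{j\}\cup\{i:(i,j)\in E\}$. By (1), $(j,k)\in E$ implies $D_j\subseteq D_k$. If $D_j$ and $D_k$ intersect and $j\ne k$, then $(j,k)$ or $(k,j)$ is in $E$. This is immediate if a common element is $j$ or $k$, and follows from (2) otherwise. Hence any two of the sets $D_j$ are nested or disjoint. By listing the maximal sets one after another and recursing inside each, we can number the nodes $0,\dots,n-1$ so that every $D_j$ is an interval.

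A **dyadic interval** is a set of nodes of the form $\{a2^b,\dots,(a+1)2^b-1\}$. Dyadic intervals have at most $L$ different lengths. Every interval is partitioned by its maximal dyadic subintervals, at most two of each length. Since $D_j\setminus\{j\}$ is a union of two intervals, it has a partition into at most $4L$ dyadic intervals.

For each dyadic interval $B$, let $A_B$ be the set of nodes $j$ whose partition uses $B$. The sets $B\times A_B$ are rectangles, and they partition $E$. Moreover, $\sum_B|B|\le nL$ and $\sum_B|A_B|\le4nL$. ■

### 3.2 From Formulas to Spaces of Matrices

We first apply the graph construction of Feige et al. (1996), with randomized amplification as in Zuckerman (1996).

**Proposition 2**
There is a randomized polynomial-time map from 3CNF formulas with $m$ clauses to graphs $H$ on $N^{O(1)}$ vertices, where $N=\lceil m(\log m)^c\rceil$, with the following properties for large $m$. If the formula is satisfiable, then $\alpha(H)\ge N^2$. Otherwise $\alpha(H)\le N$ with probability $1-o(1)$.

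**Proof** Apply Dinur's theorem and let $t=\lceil2\ln N/\gamma\rceil$, so that $(1-\gamma)^t\le N^{-2}$. Independently draw $N^2$ lists, each of $t$ independent uniformly random clauses. A vertex of $H$ is the index of a list together with an assignment to the variables of that list that satisfies all its clauses. Two vertices are adjacent if they disagree on a variable. There are at most $N^28^t=N^{O(1)}$ vertices.

A satisfying assignment gives an independent set with one vertex for each list. Conversely, an independent set of size $N$ gives an assignment satisfying $N$ of the lists. For an unsatisfiable formula, such an assignment exists with probability at most
$$2^N\binom{N^2}{N}N^{-2N}\le\frac{2^N}{N!}=o(1).\qquad ■$$

For a real matrix $X$, let $\|X\|$ be its Frobenius norm and $\|X\|_{\rm op}$ its largest singular value. A unit vector is **flat** if it is a positive multiple of the indicator vector of its support.

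**Proposition 3**
Let $N$ be large and let $H$ have between $N^2$ and $N^{O(1)}$ vertices. For some $d=2^{O(\sqrt N\log^2N)}$, one can compute in time $d^{O(1)}$ a rational orthogonal projection $\Pi$ on $\mathbb R^{d\times d}$ such that:

(a) If $\alpha(H)\ge N^2$, there is a flat unit vector $u$ with support of size at least $N^2$ and $\|\Pi(uu^T)\|^2\ge1/2$.

(b) If $\alpha(H)\le N$, every $X$ in the range of $\Pi$ satisfies $\|X\|_{\rm op}\le\|X\|/N$.

We need a real projection and a flat witness, so we prove this version of the Harrow–Montanaro result in the Appendix. The rest of the section uses only its statement.

### 3.3 From Spaces of Matrices to Weights

The construction rests on the tails of $g^TXh$, where $g,h$ are random sign vectors and $\|X\|=1$. If $X=uu^T$ for a flat $u$ with large support, this variable reaches a value of order $\lambda$ with probability $e^{-O(\lambda)}$. If all singular values of $X$ are $O(1/\lambda)$, the probability is $e^{-\Omega(\lambda^2)}$. For $\lambda\approx\sqrt{\ln n}$, the first event occurs in $n^{1-o(1)}$ of $n$ samples, whereas the second can be made to occur in almost none.

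Given an orthogonal projection $\Pi$ on $\mathbb R^{d\times d}$ and a number of nodes $n$, put
$$\lambda=\lceil\sqrt{\ln n}\,\rceil,\qquad R=d^2+65\lambda^2,\qquad s=6\lambda^2R^2.$$
The weights are generated as follows.

1. For every node $i$, draw $g_i,h_i\in\{-1,1\}^d$ uniformly and independently, and let $z_i=\Pi(g_ih_i^T)$.
2. For $i\ne j$, let
$$\mu_{ij}=\frac{\langle z_i,z_j\rangle-65\lambda^2}{R}. \tag{5}$$
Since $\|z_i\|\le d$, we have $|\mu_{ij}|\le1$.
3. Let $w$ be the rounding of $\mu$.

**Proposition 4**
Suppose that $\|\Pi(uu^T)\|^2\ge1/2$ for a flat unit vector $u$ with support of size $r\ge48\lambda$. Then, with probability at least $1-4/\sqrt n$, some $S\subseteq V$ satisfies
$$w(S)\ \ge\ \frac{n(n-1)}{24^{192\lambda}R}-n^{7/4}.$$

**Proof** Let $p=48\lambda$. Call a sign vector $g$ **aligned** if $\langle g,u\rangle\ge\sqrt p/2$. We first show that a uniform $g$ is aligned with probability at least $24^{-p}$.

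A sum $T$ of $b$ independent signs has $\mathbb ET^2=b$ and $\mathbb ET^4\le3b^2$. The Paley–Zygmund inequality gives $\Pr[T^2\ge b/2]\ge1/12$, and by symmetry $\Pr[T\ge\sqrt{b/2}]\ge1/24$. Split the support of $u$ into $p$ blocks, each of size at least $r/(2p)$. With probability at least $24^{-p}$, the coordinates of $g$ in every block sum to at least $\sqrt{r/(4p)}$. In that case $g$ is aligned.

Conditioned on alignment, the coordinates outside the support of $u$ have mean zero, and those inside have equal means. Thus $\mathbb E[g\mid g\text{ aligned}]=\beta u$ for some $\beta$. Taking the inner product with $u$ gives $\beta\ge\sqrt p/2$.

Let $S$ be the set of nodes $i$ for which both $g_i$ and $h_i$ are aligned. Then $\mathbb E[z_i\mid i\in S]=\beta^2\,\Pi(uu^T)$. For $i\ne j$, independence gives
$$\mathbb E[\langle z_i,z_j\rangle\mid i,j\in S]=\beta^4\|\Pi(uu^T)\|^2\ge p^2/32=72\lambda^2.$$
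By (5), $\mathbb E[w_{ij}\mid i,j\in S]\ge1/R$. Also $\Pr[i,j\in S]\ge24^{-4p}$, so $\mathbb E\,w(S)\ge n(n-1)24^{-192\lambda}/R$.

Finally, $w(S)=\sum_{i\ne j}w_{ij}\mathbf 1[i,j\in S]$. The terms lie in $[-1,1]$, and two terms with no common index are independent. Each term shares an index with at most $4n$ terms, so the variance is at most $4n^3$. Chebyshev's inequality completes the proof. ■

**Proposition 5**
Suppose that $\|X\|_{\rm op}\le\|X\|/(2\lambda)$ for all $X$ in the range of $\Pi$. Then $\mathrm{OPT}\le5snL$ with probability at least $1-2/n$.

**Proof** We bound, in turn, sums of the $z_i$, the weights of rectangles, and the weights of feasible graphs.

*Sums.* Fix $X$ of norm 1 in the range of $\Pi$, with singular values $\sigma_a$. Then $\langle X,z_i\rangle=g_i^TXh_i$. Let $\xi$ be a standard Gaussian vector. Applying $\cosh x\le e^{x^2/2}$ twice gives the usual estimate of Hanson–Wright type:
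$$\mathbb E\,e^{\lambda g^TXh}\le\mathbb E\,e^{\lambda^2\|Xh\|^2/2}=\mathbb E\,e^{\lambda\xi^TXh}\le\mathbb E\,e^{\lambda^2\|X^T\xi\|^2/2}=\prod_a(1-\lambda^2\sigma_a^2)^{-1/2}\le e^{\lambda^2}.$$
The last step uses $\lambda^2\sigma_a^2\le1/4$ and $\sum_a\sigma_a^2=1$. For a fixed set $S$ of $s$ nodes, Markov's inequality now yields
$$\Pr\Big[\sum_{i\in S}\langle X,z_i\rangle\ge4\lambda s\Big]\le e^{-3\lambda^2s}.$$

There are at most $n^s\le e^{\lambda^2s}$ such sets. The unit sphere in the range of $\Pi$ has a $1/2$-net of size at most $5^{d^2}\le e^{\lambda^2s}$, and the norm of a nonzero vector in that range is at most twice its largest inner product with a net point. By a union bound, except with probability $e^{-\lambda^2s}\le1/n$,
$$\Big\|\sum_{i\in S}z_i\Big\|\le8\lambda s\qquad\text{for all }S\text{ of size }s. \tag{6}$$

*Rectangles.* Fix vectors $z_i$ satisfying (6). For disjoint sets $A,B$ of size $s$, the Cauchy–Schwarz inequality gives $\sum_{i\in B,j\in A}\langle z_i,z_j\rangle\le64\lambda^2s^2$. Hence $\mu$ has average at most $-1/R$ on $B\times A$. By (4),
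$$\Pr[w(B\times A)\ge0]\le e^{-s^2/(2R^2)}=e^{-3\lambda^2s}.$$
There are at most $e^{2\lambda^2s}$ choices of $(A,B)$. So, except with probability $1/n$, every $s\times s$ rectangle has negative weight.

In that event every rectangle with both sides of size at least $s$ has negative weight, as we see by averaging over its $s\times s$ subrectangles. Any other rectangle $B\times A$ has weight at most $|A||B|\le s(|A|+|B|)$.

*Feasible graphs.* Every rectangle therefore satisfies $w(B\times A)\le s(|A|+|B|)$. Summing over the partition of Proposition 1 gives $w(E)\le5snL$ for every feasible $E$. ■

### 3.4 Combining the Reductions

**Proof of Theorem 1** Given a formula with $m$ clauses, construct $H$ by Proposition 2. If $H$ has fewer than $N^2$ vertices, the formula is unsatisfiable and we stop. Otherwise construct $\Pi$ by Proposition 3, and generate weights as in Section 3.3 on
$$n=2^{\lfloor m/\log m\rfloor}$$
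nodes. For large $m$ we have $2\lambda\le N$ and $48\lambda\le N^2$. Thus the two cases of Proposition 3 supply the hypotheses of Propositions 4 and 5.

Since $m=O(\log n\log\log n)$, we have $N\le\log n\,(\log\log n)^{O(1)}$, and so
$$\log d\le\sqrt{\log n}\,(\log\log n)^{O(1)}.$$
The same bound holds for $\lambda$, $\log R$, and $\log s$. In particular, the construction takes time $n^{O(1)}=2^{o(m)}$.

Let $\Gamma=2^{\sqrt{\log n}(\log\log n)^{C_0}}$ for a sufficiently large constant $C_0$. Because $24^{192\lambda}R=n^{o(1)}$, the term $n^{7/4}$ in Proposition 4 is negligible. With probability $1-o(1)$:

- if the formula is satisfiable, some synonym set has weight at least $n^2/\Gamma$;
- if the formula is unsatisfiable, $\mathrm{OPT}\le n\Gamma$.

Take $C=C_0+1$. For large $n$, the ratio in the theorem is at most $n/\Gamma^3$. An algorithm achieving it returns weight at least $n\Gamma^2$ in the first case, and cannot exceed $n\Gamma$ in the second. Running it twice decides 3SAT with bounded error in time $2^{o(m)}$, contrary to rETH. ■

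The good solution is a single synonym set. Theorem 1 therefore remains true for any subclass of feasible graphs that contains all synonym sets, such as those whose reduced forests have bounded depth.

## 4. Hardness under Deterministic Reductions

Both parts of Theorem 2 use the directed gadget mentioned in Section 2.2. Given a graph $H$ on $M$ vertices, add a set $Z$ of $q\ge1$ new nodes, and define weights $w^0$ as follows.

1. Every pair in $Z\times V(H)$ has weight $1$.
2. Every pair ending in $Z$ has weight $-1$.
3. A pair of vertices of $H$ has weight $-1$ if they are adjacent, and weight $0$ otherwise.

If $J$ is a maximum independent set, the synonym set on $J$ together with $Z\times J$ is feasible and has weight $q\,\alpha(H)$.

Conversely, let $E$ be feasible. Let $A$ be a largest set of the form $\{v\in V(H):(z,v)\in E\}$ with $z\in Z$. The positive edges contribute at most $q|A|$. By (2), every two nodes of $A$ are joined in at least one direction. Writing $e(A)$ for the number of edges of $H$ inside $A$, we obtain
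$$w^0(E)\le q|A|-e(A). \tag{7}$$

**Proof of Theorem 2** (a) Take $q=1$. Deleting one endpoint of each edge inside $A$ leaves an independent set, so $|A|-e(A)\le\alpha(H)$. Thus $\mathrm{OPT}=\alpha(H)$ and $n=M+1$, and Zuckerman's theorem applies.

(b) Fix $0<\gamma<\min\{\varepsilon/2,1/8\}$ and an integer $r\ge1/\gamma$. Take $q=\lceil M^{3/4}\rceil$, so that $n\le2M$. We replace the zero weights by signs that have little effect on any feasible graph.

Let $Y$ be a symmetric $n\times n$ matrix with independent uniform signs on the nonadjacent pairs of distinct vertices of $H$, and zeros elsewhere. A closed walk of length $2r$ contributes to $\mathbb E\operatorname{tr}Y^{2r}$ only if it uses each pair an even number of times. Such a walk visits at most $r+1$ vertices. Hence
$$\mathbb E\operatorname{tr}Y^{2r}\le(r+1)^{2r}M^{r+1}.$$
Conditional expectations of this trace can be computed in polynomial time by listing all walks. We can therefore fix the signs one at a time without increasing the expectation. This deterministically produces $Y$ with $\|Y\|_{\rm op}\le(r+1)M^{1/2+\gamma/2}$.

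The sum of $Y$ over a rectangle $B\times A$ has absolute value at most $\|Y\|_{\rm op}\sqrt{|A||B|}$. By Proposition 1, for large $M$ and every feasible $E$,
$$|Y(E)|\le5nL\,\|Y\|_{\rm op}\le M^{3/2+\gamma}.$$

Now let $w=w^0+Y$. All these weights are $\pm1$. If $\alpha(H)\ge M^{1-\gamma}$, then $\mathrm{OPT}\ge M^{7/4-\gamma}-M^{3/2+\gamma}$.

Suppose instead that $\alpha(H)\le M^\gamma$. By (3), $e(A)\ge|A|^2/(2\alpha(H))-|A|/2$. Maximizing the resulting bound in (7) over $|A|$ gives $w^0(E)\le(q+\frac12)^2\alpha(H)/2$. Hence $\mathrm{OPT}=O(M^{3/2+\gamma})$. The two cases differ by a factor $\Omega(M^{1/4-2\gamma})$, which exceeds $n^{1/4-\varepsilon}$ for large $M$. ■

## 5. The Approximation Threshold

We now give an algorithm that applies to both problems. We then show that, under rETH, it is optimal for clique partitioning up to a polylogarithmic factor.

### 5.1 Approximation Algorithm

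The algorithm divides the nodes into blocks of logarithmic size and solves each block exactly, a method used for hereditary subgraph problems by Halldórsson (2000). Because our weights have both signs, we use a family of partitions in which all pairs share a block equally often.

**Proof of Theorem 3** Let $F(S)$ be the optimum on a node set $S$, with $F(\emptyset)=0$. We claim that, for nonempty $S$,
$$F(S)=\max\Big\{\max_{\emptyset\ne T\subsetneq S}\big[F(T)+F(S\setminus T)\big],\ \max_{\emptyset\ne T\subseteq S}\Big[F(S\setminus T)+\sum_{\substack{i\in S,\ j\in T\\ i\ne j}}w_{ij}\Big]\Big\}. \tag{8}$$
The first option takes a disjoint union, and the second places a synonym set $T$ above all other nodes. Both preserve (1) and (2), so the right side is at most $F(S)$.

For the other direction, take a feasible graph on $S$ and the sets $D_j$ from Proposition 1. The distinct maximal sets partition $S$, and no edge joins two of them. If there are at least two, the graph has the first form. Otherwise $T=\{j:D_j=S\}$ is nonempty and no edge leaves it, so the graph has the second form. Induced subgraphs of feasible graphs are feasible, which proves (8).

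Dynamic programming thus solves a block of $b$ nodes in time $3^b$ times a polynomial in the input length. For clique partitioning, we allow the second option only with $T=S$.

Identify $V$ with a subset of the field $\mathbb F_q$, where $q$ is a power of two and $n\le q<2n$. Let $U$ be an additive subgroup of size $b\ge2$. For each nonzero $a\in\mathbb F_q$, partition $V$ by the cosets of $aU$, solve every block exactly, and take the union of the solutions. Return the best of these $q-1$ graphs.

Distinct nodes $i,j$ share a block exactly when $(i-j)/a\in U$, which holds for $b-1$ values of $a$. The restriction of a fixed optimal solution to the blocks therefore has average weight $\frac{b-1}{q-1}\mathrm{OPT}$. So the algorithm has ratio at most $(q-1)/(b-1)\le4n/b$.

Choose $b$ to be the least power of two that is at least $\max\{2,4c\log n\}$. If this exceeds $q$, take $b=q$, which gives an exact solution. In both cases $3^b=n^{O(1)}$. ■

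### 5.2 Graphs of Synonym Sets

When only synonym sets are allowed, it suffices to control sets of nodes rather than rectangles. Inequality (3) does this directly, and no PCP theorem is needed.

**Proof of Theorem 4** Given a graph $H$ on $M$ vertices and an integer $1\le K<M$, we decide whether $\alpha(H)\ge K+1$. Replace each vertex by $t\ge M^2$ copies, so that $n=Mt$. Let $\theta=2/(2K+1)$. For distinct nodes $i,j$ that are copies of $u,v$, possibly with $u=v$, set
$$\mu_{ij}=\theta-(A_H+I)_{uv},$$
and let $w$ be the rounding of $\mu$. If $S$ contains $x_v$ copies of each vertex $v$, then
$$\mathbb E\,w(S)=\theta|S|^2-x^T(A_H+I)x+(1-\theta)|S|. \tag{9}$$

Suppose that $\alpha(H)\ge K+1$, and let $S$ consist of all copies of $K+1$ independent vertices. By (9),
$$\mathbb E\,w(S)\ge\frac{K+1}{2K+1}\,t^2\ge\frac{t^2}2.$$
The variance is at most $2n^2$. Hence $w(S)\ge t^2/4$, except with probability at most $32M^2/t^2=o(1)$.

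Suppose that $\alpha(H)\le K$. By (3) and (9), every $S$ with $|S|\ge4M^2$ satisfies
$$\mathbb E\,w(S)\le-\frac{|S|^2}{K(2K+1)}+|S|\le-\frac{|S|^2}{4M^2}.$$
Let $s=\lceil200M^4\ln n\rceil$. By (4), a fixed set of size $s$ has nonnegative weight with probability at most $\exp(-s(s-1)/(64M^4))\le n^{-2s}$. With probability $1-o(1)$, all sets of size $s$ therefore have negative weight, and by averaging so do all larger sets. Smaller sets satisfy $w(S)\le s|S|$. Thus every partition has weight at most $sn$.

The two cases differ by a factor
$$\frac{t^2}{4sn}=\Omega\Big(\frac{n}{M^6\log n}\Big).$$

For (a), we may assume $\varepsilon\le1$ and take $t=M^{\lceil7/\varepsilon\rceil}$. The reduction takes polynomial time, and the factor exceeds $n^{1-\varepsilon}$ for large $M$.

For (b), take $t=2^{\lfloor M/\log M\rfloor}$. Then $M=O(\log n\log\log n)$, and the factor exceeds $n/(\log n)^8$ for large $M$. An approximation within that ratio would decide Independent Set in randomized time $2^{o(M)}$. The standard reduction from 3SAT has $M\le3m$, so this contradicts rETH. ■

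## 6. Conclusions

We have strengthened the NP-hardness of Max-Trans-Forest to inapproximability with the optimal exponent. Unless $\mathrm P=\mathrm{NP}$, no ratio $n^{1-\varepsilon}$ is achievable in polynomial time, whereas $O(n/\log n)$ is. Under rETH, a ratio of $n/2^{(\log n)^{1/2+o(1)}}$ is excluded even for symmetric yes-or-no scores. Under that hypothesis, a guarantee explaining the empirical success of local search must use more than boundedness and symmetry of the scores.

Two questions remain. The first is whether $n^{1-\varepsilon}$-hardness for $\pm1$ weights follows from $\mathrm P\ne\mathrm{NP}$ alone; under that assumption we obtain only the exponent $1/4$, without symmetry. The second is where the threshold for forests lies between the ratios of Theorems 1 and 3.

## Appendix A. Construction of the Space of Matrices

In this appendix we prove Proposition 3. The plan is that of Harrow and Montanaro (2013): use about $\sqrt N$ copies of a witness (Aaronson et al. 2009; Chen and Drucker 2010), enforce product structure with the product test, and amplify by tensor powers. We identify $a\otimes b$ with the matrix $ab^T$.

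For a unit tensor $\Psi\in(\mathbb R^M)^{\otimes r}$, let $\omega(\Psi)$ be the maximum of $\langle\Psi,x_1\otimes\dots\otimes x_r\rangle^2$ over real unit vectors. On two copies of the tensor space, let $F_i$ exchange the two $i$th factors. The operators $F_i$ are commuting symmetric involutions. Define
$$\operatorname{rej}(\Psi)=1-\Big\|\prod_{i=1}^r\frac{I+F_i}{2}\,(\Psi\otimes\Psi)\Big\|^2.$$
The next proposition is a real version of the soundness of the product test. The induction is due to Soleimanifar and Wright (2022).

**Proposition 6**
Every real unit tensor satisfies $\operatorname{rej}(\Psi)\ge(1-\omega(\Psi))/4$.

**Proof** For $r=1$, both sides are zero. For $r>1$, take a singular value decomposition $\Psi=\sum_a\sqrt{\tau_a}\,x_a\otimes y_a$ across the first factor, with $\tau=\tau_1$ largest. Applying $(I+F_1)/2$ to $\Psi\otimes\Psi$ gives, after regrouping the factors,
$$\sum_a\tau_a\,x_a^{\otimes2}\otimes y_a^{\otimes2}+\sum_{a<b}\sqrt{\tau_a\tau_b}\;\frac{x_a\otimes x_b+x_b\otimes x_a}{\sqrt2}\otimes\frac{y_a\otimes y_b+y_b\otimes y_a}{\sqrt2}.$$
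The squared norm has decreased by $\sum_{a<b}\tau_a\tau_b=(1-\sum_a\tau_a^2)/2$. This quantity is at least $(1-\tau)/2$, and also at least $\tau(1-\tau)$. If $\tau\le1/2$, the first bound finishes the proof.

Assume that $\tau>1/2$. The remaining projections act only on the $y$ factors, so the displayed terms stay orthogonal. None of them increases in norm, and the first loses $\tau^2\operatorname{rej}(y_1)$ of its squared norm. Put $\eta=1-\omega(y_1)\in[0,1]$. By induction,
$$\operatorname{rej}(\Psi)\ge\tau(1-\tau)+\tau^2\eta/4.$$
Also $\omega(\Psi)\ge\tau\,\omega(y_1)=\tau(1-\eta)$. Consequently,
$$\operatorname{rej}(\Psi)-\frac{1-\omega(\Psi)}4\ge(1-\tau)\Big(\tau-\frac14-\frac{\tau\eta}4\Big)\ge0.\qquad ■$$

**Proof of Proposition 3** Let $H$ have $M$ vertices, and let $k$ be the least odd integer that is at least $\sqrt N$. For large $N$ we have $k\le2\sqrt N$ and $2k\le N$. Call a $2k$-tuple of vertices **good** if its entries are distinct and pairwise nonadjacent.

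Let $P$ be the orthogonal projection of $(\mathbb R^M)^{\otimes2k}$ onto the symmetric tensors supported on good tuples. Its entry at two tuples is $1/(2k)!$ if they are good and are rearrangements of each other, and is zero otherwise. For a unit vector $x$, the tensor $Px^{\otimes2k}$ is the restriction of $x^{\otimes2k}$ to good tuples. Therefore
$$\|Px^{\otimes2k}\|^2=\Pr\big[\,2k\text{ independent samples from }(x_v^2)_v\text{ form a good tuple}\,\big]. \tag{10}$$

We regard a tensor of order $2k$ as an $M^k\times M^k$ matrix. Set
$$\ell=\lceil64\ln N\rceil,\qquad d=M^{k\ell},\qquad\Pi=P^{\otimes\ell},$$
where the $\ell$ row indices are grouped together, as are the $\ell$ column indices. Then $d=2^{O(\sqrt N\log^2N)}$, and $\Pi$ can be computed in time $d^{O(1)}$.

**Part (a).** Let $x$ be the flat unit vector on an independent set of size $N^2$. A sample from this set is good unless it repeats a vertex. So (10) is at least $1-\binom{2k}2/N^2\ge1-8/N$. The vector $u=x^{\otimes k\ell}$ is flat, its support has size at least $N^2$, and for large $N$,
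$$\|\Pi(u\otimes u)\|^2\ge(1-8/N)^\ell\ge1/2.$$

**Part (b).** Assume that $\alpha(H)\le N$, and let $\Psi$ be a unit tensor in the range of $P$. If that range is $\{0\}$, there is nothing to prove.

*Step 1: $\Psi$ is far from product tensors.* As a function of the distribution $p_v=x_v^2$, the probability in (10) is
$$(2k)!\sum_T\prod_{v\in T}p_v,$$
where $T$ ranges over independent sets of size $2k$. We use the mass-shifting argument of Motzkin and Straus (1965). No monomial contains two adjacent vertices, so the expression is affine when mass is moved between two such vertices. A maximizing distribution of smallest support is therefore supported on an independent set, and hence on at most $N$ vertices. By Maclaurin's inequality, the maximum is at most
$$\prod_{i=0}^{2k-1}\Big(1-\frac iN\Big)\le e^{-k(2k-1)/N}\le\frac12.$$
Thus $\langle\Psi,x^{\otimes2k}\rangle^2\le\|Px^{\otimes2k}\|^2\le1/2$ for every unit $x$. Since $\Psi$ is symmetric, Banach's theorem gives $\omega(\Psi)\le1/2$. By Proposition 6, $\operatorname{rej}(\Psi)\ge1/8$.

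*Step 2: $\Psi$ is far from rank-one matrices.* Decompose $\Psi\otimes\Psi$ into joint eigenvectors of the $F_i$. For $Z\subseteq\{1,\dots,2k\}$, let $\pi_Z$ be the squared norm of the component on which $F_i=-1$ exactly for $i\in Z$. These numbers sum to 1, and $\pi_\emptyset=1-\operatorname{rej}(\Psi)\le7/8$.

Let $J$ be a set of $k$ positions, and view $\Psi$ as a matrix whose rows are indexed by the positions in $J$. By symmetry, its singular values $\sigma_a$ do not depend on $J$. Expanding in singular vectors gives
$$\sum_a\sigma_a^4=\Big\langle\Psi\otimes\Psi,\ \prod_{i\in J}F_i\,(\Psi\otimes\Psi)\Big\rangle=\sum_Z\pi_Z(-1)^{|Z\cap J|}.$$

Average this identity over a uniformly random $J$. If $Z$ contains all positions, its sign is $-1$, because $k$ is odd. For any other nonempty $Z$, choose $i\in Z$ and $j\notin Z$. With probability $k/(2k-1)\ge1/2$, the set $J$ contains exactly one of $i,j$. On that event the sign has mean zero, since exchanging $i$ and $j$ in $J$ reverses it. Thus the mean sign is at most $1/2$ for every nonempty $Z$, and
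$$\|\Psi\|_{\rm op}^4\le\pi_\emptyset+\frac{1-\pi_\emptyset}2\le\frac{15}{16}. \tag{11}$$

*Step 3: Amplification.* For an orthogonal projection $Q$ on a space of matrices, let $\kappa(Q)$ be the maximum of $\|Q(a\otimes b)\|^2$ over unit vectors $a,b$. Equivalently, $\kappa(Q)$ is the maximum of $\|X\|_{\rm op}^2$ over matrices of norm 1 in the range of $Q$. By (11), $\kappa(P)\le(15/16)^{1/2}$.

We claim that $\kappa(P\otimes Q)\le\kappa(P)\kappa(Q)$. The argument is the one for nonnegative tensors in Zhu, Chen, and Hayashi (2010). Write unit vectors as $a=\sum_ie_i\otimes a_i$ and $b=\sum_je_j\otimes b_j$, where the $e_i$ are the standard basis vectors of $\mathbb R^{M^k}$. Since the entries of $P$ are nonnegative, Cauchy–Schwarz gives
$$\begin{aligned}
\|(P\otimes Q)(a\otimes b)\|^2&=\sum_{i,j,i',j'}P_{(i,j),(i',j')}\,\big\langle Q(a_i\otimes b_j),\,Q(a_{i'}\otimes b_{j'})\big\rangle\\
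&\le\kappa(Q)\sum_{i,j,i',j'}P_{(i,j),(i',j')}\,\|a_i\|\,\|b_j\|\,\|a_{i'}\|\,\|b_{j'}\|\\
&\le\kappa(Q)\,\kappa(P).
\end{aligned}$$
The last line holds because $(\|a_i\|)_i$ and $(\|b_j\|)_j$ are unit vectors. It follows that
$$\kappa(\Pi)\le(15/16)^{\ell/2}\le e^{-\ell/32}\le N^{-2},$$
which is the assertion of part (b). ■
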